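\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\loo}{loo}
\newcommand{\IO}{\texttt{IO}}
\newcommand{\step}{\texttt{step}}
\newcommand{\PIP}{\texttt{BCGS-PIP}}
\newcommand{\PIPP}{\texttt{BCGS-PIP+}}
\newcommand{\PIPI}{\texttt{BCGS-PIPI+}}

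\title{A short stability proof for reorthogonalized Pythagorean\\
block classical Gram-Schmidt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carson, Lund, Ma, and Oktay showed that \PIPI{}, a block Gram-Schmidt method
with two synchronization points per block, factors a matrix $\XX$ with loss of
orthogonality and relative residuals of size $\bigO{\eps}$, provided that
$\bigO{\eps}\kappa^2(\XX)\le 1/2$ and that the first block is factored to this
accuracy. Here $\eps$ is the unit roundoff. We give a much shorter proof. A
Pythagorean step is a Cholesky QR factorization of the current basis augmented
by the new block, and the orthogonality that the basis has already lost can be
counted as an error in the Gram matrix. One perturbation lemma, used twice per
block, then gives the result. The proof keeps all higher-order terms and rules
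out breakdown. Its constants are polynomial in the number $p$ of blocks,
whereas iterating the original recurrence gives a factor $17^{p-1}$.
Explicitly, if $\delta$ bounds the local rounding errors and the errors in the
first block, and $100p^2\delta\kappa^2(\XX)\le1$, then the loss of
orthogonality is at most $2p\delta$. Under analogous conditions, the same lemma
covers the two-sweep method \PIPP{} and the two-precision versions of both
methods.
\end{abstract}

\noindent\textbf{Keywords:} block Gram-Schmidt, Cholesky QR,
low-synchronization, loss of orthogonality, rounding-error analysis

\smallskip\noindent\textbf{Mathematics subject classification:}
65F25, 65G50, 65Y20

\smallskip\noindent\textbf{Novelty statement:}
The algorithms and their $\bigO{\eps}$ bounds are known. The contribution is a
short, complete proof for \PIPI{} with explicit polynomial constants.

%======================================================================
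\section{Introduction}\label{sec:intro}

On distributed machines the cost of orthogonalization is often set by the
number of global reductions, and many recent block Gram-Schmidt methods are
designed to keep this number small; see the survey \cite{CLRT22}. The method
\PIP{} needs one reduction per block, because it obtains the Gram matrix of the
projected block from the Pythagorean theorem \cite{CLR21}. Carson, Lund, Ma, and
Oktay \cite{CLMO24} analyzed two ways to reorthogonalize it. In \PIPP{} the
whole factorization is repeated, and in \PIPI{} each block is treated twice
before the next one is read. Their result for \PIPP{} follows quickly from
\cite{CLR21}. Their result for \PIPI{} takes up most of their analysis, and it
is the main subject of this paper.

Let $\XX=[X_1,\dots,X_p]\in\mathbb{R}^{m\times n}$ have full column rank, with
blocks $X_k\in\mathbb{R}^{m\times s}$ and $n=ps$. We judge a computed
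factorization $\XX\approx\QQ\RR$ by its \emph{loss of orthogonality} (LOO), its
\emph{residual}, and its \emph{Cholesky residual},
\[
  \loo(\QQ):=\norm{I-\QQ^T\QQ},\qquad
  \norm{\QQ\RR-\XX},\qquad
  \norm{\RR^T\RR-\XX^T\XX}.
\]
The main result of \cite[Theorem~2 and Corollaries~3--5]{CLMO24} is the
following. Suppose that $\bigO{\eps}\kappa^2(\XX)\le1/2$ and that $X_1$ is
factored with LOO and relative residual $\bigO{\eps}$. Then for \PIPI{} the
three quantities are bounded by $\bigO{\eps}$, $\bigO{\eps}\norm{\XX}$, and
$\bigO{\eps}\norm{\XX}^2$, respectively.

The proof in \cite{CLMO24} follows the intermediate quantities of both
orthogonalization steps and then estimates $I-\QQ^T\QQ$ block by block, to
first order in the rounding errors. It leads to a recurrence
$\omega_k\le17\omega_{k-1}+\bigO{\eps}$ for the LOO after $k$ blocks. The later
analysis of a one-synchronization variant \cite{CM24} relies on the same
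estimates. Yamazaki, Higgins, Boman, and Szyld \cite[Theorem~IV.2]{YHBS24}
outline a shorter route for a single iteration: the first step makes the
augmented basis well conditioned, so the second makes it orthogonal, as in the
analysis of CholeskyQR2 \cite{YNYF15}. Their argument quotes the error bound
for a step from \cite{CLR21}. It also assumes that the existing basis has LOO
$\bigO{\eps}$ and that this basis, augmented by the new block, is not too ill
conditioned. The accumulation of errors over the blocks is not examined.

We follow that outline and make it a complete proof. We start from the
observation of Dreier and Engwer \cite[Section~3]{DE22} that, in exact
arithmetic, a Pythagorean step on a basis $Q$ and a block $Y$ is Cholesky QR
applied to $[Q,Y]$; see also \cite[Section~2.3]{HS26}. The step uses $I$ in
place of $Q^TQ$, so we treat $I-Q^TQ$ as one more error in the Gram matrix. This
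gives a single bound for the whole enlarged basis (Lemma~\ref{lem:step}), in
which the old LOO is amplified only by the conditioning of $[Q,Y]$. In the
second step that matrix is nearly orthonormal, and the factor $17$ is replaced
by a factor close to one.

Section~\ref{sec:main} contains the analysis. The proof for \PIPI{} consists of
Lemmas~\ref{lem:cholqr} and~\ref{lem:step} and Theorems~\ref{thm:iter}
and~\ref{thm:main}. The only results we quote are textbook rounding-error
bounds, which are stated in Appendix~\ref{app:model}. Section~\ref{sec:mp}
treats mixed precision, and Section~\ref{sec:concl} concludes. The algorithms
are unchanged, so we refer to \cite{CLMO24} for experiments.

We end this section with notation. All factors are computed quantities, and we
do not mark them with bars. We write $\XX_k=[X_1,\dots,X_k]$, likewise $\QQ_k$,
and $\RR_k$ for the leading $ks\times ks$ part of $\RR$. Subscripts such as
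$1\!:\!k$ refer to blocks. The norm is the spectral norm,
$\kappa=\kappa(\XX)$, and $\kappa_k=\kappa(\XX_k)\le\kappa$. The routine that
factors the first block is called \IO{}. As in \cite{CLMO24}, $\eps$ is the unit
roundoff, and $\bigO{\eps}$ hides a low-degree polynomial in $m$ and $n$. We use
freely that the norm of a symmetric $2\times2$ block matrix is at most the
larger norm of its diagonal blocks plus the norm of its off-diagonal block.

%======================================================================
\section{Stability of reorthogonalized variants of \PIP{}}\label{sec:main}

All the methods are assembled from Algorithm~\ref{alg:step}. In particular,
\PIP{} sets $[Q_1,R_{11}]=\IO(X_1)$ and then
$[Q_k,\RR_{1:k-1,k},R_{kk}]=\step(\QQ_{k-1},X_k)$ for $k=2,\dots,p$.

\begin{algorithm}[htbp]
\caption{$[Z,C,D]=\step(Q,Y)$}\label{alg:step}
\begin{algorithmic}[1]
\State $C=Q^TY$, \quad $\Omega=Y^TY$ \Comment{one reduction}
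\State $D=\texttt{chol}(\Omega-C^TC)$
\State $Z=(Y-QC)D^{-1}$
\end{algorithmic}
\end{algorithm}

We say that a step has \emph{error level} $\delta$ if there are
$\alpha,\beta,\gamma\ge0$ with $\alpha+\beta+2\gamma\le\delta$ such that
\begin{equation}\label{eq:E1}
  C=Q^TY+E_1,\qquad \norm{E_1}\le\alpha\norm{Y},
\end{equation}
and such that, whenever
\begin{equation}\label{eq:pd}
  Y^TY-\beta\norm{Y}^2I-C^TC\quad\text{is positive definite},
\end{equation}
the step runs to completion and
\begin{align}
  C^TC+D^TD&=Y^TY+E_2, & \norm{E_2}&\le\beta\norm{Y}^2,\label{eq:E2}\\
  QC+ZD&=Y+E_3, & \norm{E_3}&\le\gamma\norm{Y}\,\norm{[Q,Z]}.\label{eq:E3}
\end{align}
These are the usual errors of matrix products, Cholesky factorization, and
substitution. Appendix~\ref{app:model} checks that in floating-point arithmetic
every step with $\loo(Q)\le1/2$ has error level
\begin{equation}\label{eq:delta}
  \delta=25(m+1)n\eps,
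\end{equation}
provided that this number is at most one.

The Cholesky residual needs no separate analysis. If $\loo(\QQ)\le\omega$ and
$H=\QQ\RR-\XX$ has norm at most $\xi\norm{\XX}$, then
$\norm{\RR}^2\le(1+\xi)^2\norm{\XX}^2/(1-\omega)$. Hence, for
$\omega,\xi\le1/5$,
\begin{equation}\label{eq:cholres}
  \norm{\RR^T\RR-\XX^T\XX}
  =\norm{\RR^T(I-\QQ^T\QQ)\RR+\XX^TH+H^T\XX+H^TH}
  \le(2\omega+3\xi)\norm{\XX}^2 .
\end{equation}

%----------------------------------------------------------------------
\subsection{A single step}\label{sec:step}

The first lemma is a form of the standard perturbation bound for Cholesky QR;
compare \cite{YNYF15} and \cite[Theorem~3.1]{CLR21}.

\begin{lemma}\label{lem:cholqr}
Let $M$ and $N$ be $m\times j$ with $m\ge j$, let $T$ be $j\times j$, and let
$0<\sigma\le\min\{1,\smin(M)\}$. If
\[
  \norm{T^TT-M^TM}\le g,\qquad \norm{NT-M}\le h\norm{N},\qquad
  g+2h\le d<\sigma^2,
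\]
then $\loo(N)\le d/(\sigma^2-d)$.
\end{lemma}

\begin{proof}
Let $r=\sqrt{\sigma^2-g}$, so that $\smin(T)\ge r$ and $1\ge r\ge r^2>2h$. Put
$a=\sigma/r$, $b=\sigma/(r-h)$, and $N_0=MT^{-1}$. Since
$I-N_0^TN_0=T^{-T}(T^TT-M^TM)T^{-1}$, we have $\loo(N_0)\le g/r^2=a^2-1$ and
$\norm{N_0}\le a$. The inequality $\norm{N-N_0}\le h\norm{N}/r$ gives first
$\norm{N}\le b$ and then $\norm{N-N_0}\le hb/r=b-a$. Therefore
\[
  \loo(N)\le(a^2-1)+2a(b-a)+(b-a)^2=b^2-1 .
\]
The claim follows because $(r-h)^2\ge r^2-2h\ge\sigma^2-d$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\loo(Q)\le\omega$, and let $\step(Q,Y)$ have error level $\delta$. Suppose
that $\rho\ge\norm{Y}$, that $0<\sigma\le\smin([Q,Y/\rho])$, and that
$\omega+\delta<\sigma^2$. Then the step runs to completion,
\eqref{eq:E2} and \eqref{eq:E3} hold, and
\[
  \loo([Q,Z])\le\frac{\omega+\delta}{\sigma^2-\omega-\delta}.
\]
\end{lemma}

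\begin{proof}
Relations \eqref{eq:E1}--\eqref{eq:E3} keep their form when $Y$, $C$, and $D$
are divided by $\rho$. We may thus take $\rho=1$, and then
$\sigma\le\norm{Y}\le1$. Let $M=[Q,Y]$. For any symmetric $K$ with
$\norm{K-Y^TY}\le\beta$, the matrix
\begin{equation}\label{eq:key}
  \bmat{I&C\\C^T&K}=M^TM+\bmat{I-Q^TQ&E_1\\E_1^T&K-Y^TY}
\end{equation}
is within $g=\omega+\alpha+\beta<\sigma^2$ of $M^TM$, so it is positive
definite. For $K=Y^TY-\beta\norm{Y}^2I$, its Schur complement $K-C^TC$ is the
matrix in \eqref{eq:pd}. Hence the step completes and satisfies \eqref{eq:E2}
and \eqref{eq:E3}. Now take
\[
  K=C^TC+D^TD,\qquad T=\bmat{I&C\\0&D},\qquad N=[Q,Z].
\]
The matrix in \eqref{eq:key} is then $T^TT$, and $NT-M=[0,E_3]$. Apply
Lemma~\ref{lem:cholqr} with $h=\gamma$ and $d=\omega+\delta$.
\end{proof}

%----------------------------------------------------------------------
\subsection{\PIPP{}}\label{sec:pipp}

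This method computes $[\UU,\cS]=\PIP(\XX)$, then $[\QQ,\TT]=\PIP(\UU)$, and
finally $\RR=\TT\cS$. The next theorem is an explicit form of
\cite[Corollaries~1 and~2]{CLMO24}. We include it so that both variants are
covered; it is not used in Section~\ref{sec:pipi}. Its proof, in
Appendix~\ref{app:pip}, combines Lemma~\ref{lem:cholqr} with a known argument.

\begin{theorem}\label{thm:pipp}
Suppose that every step with $\loo(Q)\le1/2$ has error level $\delta$ and that
$\norm{\RR-\TT\cS}\le\delta\norm{\TT}\norm{\cS}$. Suppose that both calls
$[Q,R]=\IO(Y)$ satisfy
\begin{equation}\label{eq:weakIO}
  \norm{R^TR-Y^TY}\le\delta\norm{Y}^2,\qquad
  \norm{QR-Y}\le\delta\norm{Y}\norm{Q}.
\end{equation}
If $100p^2\delta\kappa^2\le1$, then \PIPP{} does not break down, and
\[
  \loo(\QQ)\le18p^2\delta,\qquad
  \norm{\QQ\RR-\XX}\le5p\delta\norm{\XX},\qquad
  \norm{\RR^T\RR-\XX^T\XX}\le51p^2\delta\norm{\XX}^2 .
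\]
\end{theorem}

%----------------------------------------------------------------------
\subsection{\PIPI{}}\label{sec:pipi}

Algorithm~\ref{alg:pipi} is \cite[Algorithm~3]{CLMO24}, written in terms of
steps. We first bound the effect of one iteration, with separate error levels
for its two steps, and then induct on the blocks.

\begin{algorithm}[htbp]
\caption{$[\QQ,\RR]=\PIPI(\XX,\IO)$}\label{alg:pipi}
\begin{algorithmic}[1]
\State $[Q_1,R_{11}]=\IO(X_1)$
\For{$k=2,\dots,p$}
  \State $[U_k,\cS_{1:k-1,k},S_{kk}]=\step(\QQ_{k-1},X_k)$
  \State $[Q_k,\TT_{1:k-1,k},T_{kk}]=\step(\QQ_{k-1},U_k)$
  \State $\RR_{1:k,k}=\bmat{\cS_{1:k-1,k}\\0}+\TT_{1:k,k}S_{kk}$
         \label{line:R}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:iter}
Fix $k\in\{2,\dots,p\}$, and suppose that
\begin{equation}\label{eq:ih}
  \loo(\QQ_{k-1})\le\omega,\qquad
  \norm{\QQ_{k-1}\RR_{k-1}-\XX_{k-1}}\le\xi\norm{\XX_{k-1}},
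\end{equation}
where $\omega,\xi\le1/100$ and $\xi\kappa_k\le1/14$. Let the two steps of
iteration $k$ have error levels $\delta_1$ and $\delta_2$, and suppose that
\[
  \theta:=\tfrac{12}{5}(\omega+\delta_1)\kappa_k^2+\omega+\delta_2<1 .
\]
Then both steps run to completion and satisfy \eqref{eq:E2} and \eqref{eq:E3},
and
\[
  \norm{[\QQ_{k-1},U_k]}^2\le\frac{2}{2-\theta},\qquad
  \loo(\QQ_k)\le\frac{\omega+\delta_2}{1-\theta}.
\]
\end{theorem}

\begin{proof}
Write $Q=\QQ_{k-1}$, $R=\RR_{k-1}$, and
$\tau=\frac65(\omega+\delta_1)\kappa_k^2$, so that
$\theta=2\tau+\omega+\delta_2$.

\emph{First step.} As in \cite[Lemma~1]{CLMO24}, the residual supplies the
lower bound on the singular values. Let
$\rho=(1+\xi)\norm{\XX_k}/\sqrt{1-\omega}$. Then $\rho\ge\norm{X_k}$ and
$\rho\ge\norm{QR}/\smin(Q)\ge\norm{R}$. The product
\[
  [Q,X_k/\rho]\bmat{R&0\\0&\rho I}=[QR,X_k]
\]
is within $\xi\norm{\XX_k}$ of $\XX_k$, and its second factor is square with
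norm $\rho$. Consequently,
\[
  \smin^2([Q,X_k/\rho])
  \ge\frac{(\smin(\XX_k)-\xi\norm{\XX_k})^2}{\rho^2}
  =\frac{(1-\omega)(1-\xi\kappa_k)^2}{(1+\xi)^2\kappa_k^2}
  \ge\frac{5}{6\kappa_k^2}.
\]
Lemma~\ref{lem:step} with $\sigma^2=5/(6\kappa_k^2)$ gives
$\loo([Q,U_k])\le\tau/(1-\tau)$.

\emph{Second step.} The squared singular values of $[Q,U_k]$ thus lie between
$(1-2\tau)/(1-\tau)$ and $1/(1-\tau)$. Since $\tau\le\theta/2$, this proves the
first bound. Now let $\rho=(1-\tau)^{-1/2}\ge\max\{1,\norm{U_k}\}$. Dividing the
last block by $\rho$ lowers the smallest singular value by at most a factor
$\rho$, so $\smin^2([Q,U_k/\rho])\ge1-2\tau$. Lemma~\ref{lem:step} with
$\sigma^2=1-2\tau$ gives the second bound.
\end{proof}

For the induction we also need the rounding error $E_4$ committed in
line~\ref{line:R}. We assume that
\begin{equation}\label{eq:E4}
  \norm{E_4}\le\delta\bigl(\norm{\cS_{1:k-1,k}}
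  +\norm{\TT_{1:k,k}}\norm{S_{kk}}\bigr),
\end{equation}
which again holds with the value \eqref{eq:delta}.

\begin{theorem}\label{thm:main}
Suppose that every step with $\loo(Q)\le1/2$ has error level $\delta$, that
\eqref{eq:E4} holds, and that the first block satisfies
\begin{equation}\label{eq:strongIO}
  \loo(Q_1)\le\delta,\qquad \norm{Q_1R_{11}-X_1}\le\delta\norm{X_1}.
\end{equation}
If $100p^2\delta\kappa^2\le1$, then \PIPI{} does not break down, and for
$k=1,\dots,p$,
\[
  \loo(\QQ_k)\le2k\delta,\qquad
  \norm{\QQ_k\RR_k-\XX_k}\le4k\delta\norm{\XX_k},\qquad
  \norm{\RR_k^T\RR_k-\XX_k^T\XX_k}\le16k\delta\norm{\XX_k}^2 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:cholres}, the first two bounds imply the third. They hold for
$k=1$ by \eqref{eq:strongIO}. Let $k\ge2$, and assume them for $k-1$. Then
\eqref{eq:ih} holds with $\omega=2(k-1)\delta$ and $\xi=4(k-1)\delta$. Since
$4(p-1)\le p^2$, we have $\omega\le\xi\le\xi\kappa\le1/100$. With
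$\delta_1=\delta_2=\delta$, we also have
$\theta\le\frac{17}{5}(2k-1)\delta\kappa^2\le1/(2k)$. Theorem~\ref{thm:iter}
therefore yields
\[
  \loo(\QQ_k)\le\frac{(2k-1)\delta}{1-1/(2k)}=2k\delta .
\]

Let $E_3$ and $E_3'$ be the errors \eqref{eq:E3} of the two steps. The new
block column of the residual is
\[
  \QQ_k\RR_{1:k,k}-X_k
  =\QQ_{k-1}\cS_{1:k-1,k}+(U_k+E_3')S_{kk}+\QQ_kE_4-X_k
  =E_3+E_3'S_{kk}+\QQ_kE_4 .
\]
Let $c=1.1$. The bounds just proved, with $\theta\le1/4$, show that
$[\QQ_{k-1},U_k]$ and $\QQ_k$ have norm at most $c$. By \eqref{eq:E2},
$\norm{\cS_{1:k,k}}\le c\norm{X_k}$ and
$\norm{\TT_{1:k,k}}\le c\norm{U_k}\le c^2$. As $\gamma\le\delta/2$, the new
column has norm at most
$(\frac12c+\frac12c^3+c^2+c^4)\delta\norm{X_k}\le4\delta\norm{X_k}$. Adding the
bound for the first $k-1$ block columns completes the induction.
\end{proof}

\begin{corollary}\label{cor:uniform}
Suppose that \IO{} factors $X_1$ with LOO $\bigO{\eps}$ and residual
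$\bigO{\eps}\norm{X_1}$. If $\bigO{\eps}\kappa^2\le1/2$, then in floating-point
arithmetic \PIPI{} does not break down, and for every $k$ its LOO, residual, and
Cholesky residual are $\bigO{\eps}$, $\bigO{\eps}\norm{\XX_k}$, and
$\bigO{\eps}\norm{\XX_k}^2$, respectively.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:main}, let $\delta$ be the largest of \eqref{eq:delta} and
the two constants of \IO{}. The condition on $\kappa$ is then
$(50p^2\delta)\kappa^2\le1/2$.
\end{proof}

This contains \cite[Corollaries~3--5]{CLMO24}. The denominators
$1-\bigO{\eps}\kappa_k^2$ that appear there lie between $1/2$ and $1$, so they
change only the constants.

It remains to recover \cite[Theorem~2]{CLMO24}, which treats one iteration and
gives each operation its own constant. In the first step, the errors in forming
$C$ and $Y-QC$ are bounded by $\delta_{Q^TX}\norm{Y}$ and
$\delta_{QS}\norm{Y}$. The errors in forming $\Omega$, subtracting $C^TC$, and
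factoring the result are bounded by $\delta_{X^TX}$, $\delta_{S^TS}$, and
$\delta_{\mathrm{chol}_1}$ times $\norm{Y}^2$. The residual of the triangular
solve is bounded by $\delta_U\norm{Z}\norm{D}$. The corresponding constants for
the second step are $\delta_{Q^TU}$, $\delta_{QT}$, $\delta_{U^TU}$,
$\delta_{T^TT}$, $\delta_{\mathrm{chol}_2}$, and $\delta_Q$. Define
\begin{align*}
  \delta_1&=\delta_{Q^TX}+\delta_{X^TX}+\delta_{S^TS}+\delta_{\mathrm{chol}_1}
            +3(\delta_{QS}+\delta_U),\\
  \delta_2&=\delta_{Q^TU}+\delta_{U^TU}+\delta_{T^TT}+\delta_{\mathrm{chol}_2}
            +3(\delta_{QT}+\delta_Q).
\end{align*}

\begin{corollary}\label{cor:general}
Suppose that \eqref{eq:ih} holds and that iteration $k$ satisfies these twelve
error bounds. Suppose that $\omega$, $\xi$, and the twelve constants are at most
$1/100$. If $\xi\kappa_k^2\le1/2$ and $(\omega+\delta_1)\kappa_k^2\le1/4$, then
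\[
  \loo(\QQ_k)\le4\omega
  +4(\delta_{Q^TU}+\delta_{U^TU}+\delta_{T^TT}+\delta_{\mathrm{chol}_2})
  +12(\delta_{QT}+\delta_Q).
\]
\end{corollary}

\begin{proof}
In the first step, take $\alpha=\delta_{Q^TX}$ and
$\beta=\delta_{X^TX}+\delta_{S^TS}+\delta_{\mathrm{chol}_1}$. Since
$\norm{D}^2\le1.03\norm{Y}^2$ and $\norm{[Q,Z]}^2\ge0.99$, we can take
$\gamma=\frac32(\delta_{QS}+\delta_U)$. The first step thus has error level
$\delta_1$, and likewise the second has error level $\delta_2\le0.1$. Moreover,
$\xi\kappa_k\le\sqrt{\xi/2}<1/14$ and $\theta\le0.6+0.01+0.1<3/4$. Apply
Theorem~\ref{thm:iter}.
\end{proof}

\begin{remark}
The two conditions on $\kappa_k$ follow term by term from the hypotheses of
\cite[Lemma~2 and Theorem~2]{CLMO24}. The threshold $1/100$ makes precise the
standing convention of that paper that the constants are small enough for their
products to be neglected. The bound stated there is
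\[
  17\omega+30\delta_{Q^TU}+8\delta_{T^TT}+8\delta_{\mathrm{chol}_2}
  +40\delta_{QT}+120\delta_Q .
\]
Corollary~\ref{cor:general} lowers each of these coefficients and adds a term
in $\delta_{U^TU}$. Such a term is necessary. Let $s=1$ and $\XX=[e_1,e_2]$, and
let every operation be exact except that $U_2^TU_2$ is returned as
$1+\delta_{U^TU}$. Then $\loo(\QQ_2)=\delta_{U^TU}/(1+\delta_{U^TU})$, although
all the other errors vanish. The omission of this term in the arXiv text of
\cite{CLMO24} does not affect its $\bigO{\eps}$ conclusions.
\end{remark}

\begin{remark}
The factor $p^2$ in Theorem~\ref{thm:main} is used to keep $\theta\le1/(2k)$,
which makes the LOO grow linearly in $k$. We do not claim that it is optimal.
Iterating a recurrence with the coefficient $17$ gives a factor $17^{p-1}$,
both in the bound and in the condition on $\kappa$. The sharper coefficient in
Theorem~\ref{thm:iter} is thus what allows $\bigO{\eps}$ to be read with a
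polynomial constant in Corollary~\ref{cor:uniform}.
\end{remark}

%======================================================================
\section{Mixed-precision variants}\label{sec:mp}

The two-precision methods of \cite[Section~3]{CLMO24} keep their data in a
precision with unit roundoff $\eps_\ell$. They carry out some operations,
including the Gram matrices, Cholesky factorizations, and triangular solves,
with unit roundoff $\eps_h\le\eps_\ell$. Our theorems see the arithmetic only
through $\delta$, so the bounds of \cite[Corollaries~6 and~7]{CLMO24} follow
directly.

\begin{corollary}\label{cor:mp}
Suppose that $\bigO{\eps_\ell}\kappa^2\le1/2$. Suppose that \IO{} satisfies
\eqref{eq:weakIO} in the case of \PIPP{}, or \eqref{eq:strongIO} in the case of
\PIPI{}, with $\delta=\bigO{\eps_\ell}$. Then the two-precision method does not
break down, and its LOO and both relative residuals are $\bigO{\eps_\ell}$.
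\end{corollary}

\begin{proof}
Every operation obeys the bounds of Appendix~\ref{app:model} with
$\eps=\eps_\ell$. Rounding $Z$, $D$, or a block of $\RR$ to the lower precision
changes it by at most $\sqrt n\,\eps_\ell$ times its norm. This adds
$\bigO{\eps_\ell}$ to $\beta$, to $\gamma$, and to the constant in
\eqref{eq:E4}. Theorems~\ref{thm:pipp} and~\ref{thm:main} therefore apply with
$\delta=\bigO{\eps_\ell}$.
\end{proof}

%======================================================================
\section{Conclusions}\label{sec:concl}

The stability of \PIPI{} comes down to one estimate for Cholesky QR of an
augmented basis. When $\bigO{\eps}\kappa^2\le1/2$ and the first block is
factored accurately, the first use of the estimate in each iteration makes that
basis nearly orthonormal. The second use then shows that the LOO grows only by
about the size of the local rounding errors. It would be interesting to see
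whether the same approach shortens the analysis of the one-synchronization
method in \cite{CM24}, where the projection coefficients are computed
indirectly.

%======================================================================
\begin{thebibliography}{99}

\bibitem{CLMO24}
E.~Carson, K.~Lund, Y.~Ma, and E.~Oktay.
Reorthogonalized Pythagorean variants of block classical Gram-Schmidt.
arXiv:2405.01298, 2024. Statement numbers refer to the arXiv text.

\bibitem{CLR21}
E.~Carson, K.~Lund, and M.~Rozlo\v{z}n\'{\i}k.
The stability of block variants of classical Gram-Schmidt.
\emph{SIAM J. Matrix Anal. Appl.}, 42(3):1365--1380, 2021.

\bibitem{CLRT22}
E.~Carson, K.~Lund, M.~Rozlo\v{z}n\'{\i}k, and S.~Thomas.
Block Gram-Schmidt algorithms and their stability properties.
\emph{Linear Algebra Appl.}, 638:150--195, 2022.

\bibitem{CM24}
E.~Carson and Y.~Ma.
A stable one-synchronization variant of reorthogonalized block classical
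Gram-Schmidt. arXiv:2411.07077, 2024.

\bibitem{DE22}
N.-A.~Dreier and C.~Engwer.
A hardware-aware and stable orthogonalization framework.
arXiv:2204.13393, 2022.

\bibitem{GLRE05}
L.~Giraud, J.~Langou, M.~Rozlo\v{z}n\'{\i}k, and J.~van den Eshof.
Rounding error analysis of the classical Gram-Schmidt orthogonalization process.
\emph{Numer. Math.}, 101:87--100, 2005.

\bibitem{HS26}
Z.-A.~He and M.~Shao.
On two-stage Householder orthogonalization. arXiv:2602.14449, 2026.

\bibitem{Hig02}
N.~J.~Higham.
\emph{Accuracy and Stability of Numerical Algorithms}.
SIAM, Philadelphia, second edition, 2002.

\bibitem{SBL06}
A.~Smoktunowicz, J.~L.~Barlow, and J.~Langou.
A note on the error analysis of classical Gram-Schmidt.
\emph{Numer. Math.}, 105(2):299--313, 2006.

\bibitem{YNYF15}
Y.~Yamamoto, Y.~Nakatsukasa, Y.~Yanagisawa, and T.~Fukaya.
Roundoff error analysis of the CholeskyQR2 algorithm.
\emph{Electron. Trans. Numer. Anal.}, 44:306--326, 2015.

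\bibitem{YHBS24}
I.~Yamazaki, A.~J.~Higgins, E.~G.~Boman, and D.~B.~Szyld.
Two-stage block orthogonalization to improve performance of $s$-step GMRES.
In \emph{2024 IEEE International Parallel and Distributed Processing
Symposium}, pages 26--37, 2024. arXiv:2402.15033.

\end{thebibliography}

%======================================================================
\appendix

\section{The error level in floating-point arithmetic}\label{app:model}

We assume the standard model of arithmetic without overflow or underflow,
conventional matrix multiplication, and substitution for triangular systems. Let
$\mu=(m+1)\eps/(1-(m+1)\eps)$ and $\nu=n\mu$. If the number in \eqref{eq:delta}
is at most one, then $\nu\le1/10$ and $22\nu\le25(m+1)n\eps$.

Let $A$ and $V$ be the computed values of $\Omega-C^TC$ and $Y-QC$. The
matrices $\Omega$ and $A$ are symmetric, since only one triangle is formed. By
\cite[Section~3.5 and Theorems~8.5 and~10.3]{Hig02}, we have the entrywise
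bounds
\begin{align*}
  |C-Q^TY|&\le\mu|Q|^T|Y|, &
  |\Omega-Y^TY|&\le\mu|Y|^T|Y|,\\
  |A-(\Omega-C^TC)|&\le\mu(|\Omega|+|C|^T|C|), &
  |V-(Y-QC)|&\le\mu(|Y|+|Q||C|),\\
  |D^TD-A|&\le\mu|D|^T|D|, &
  |ZD-V|&\le\mu|Z||D|.
\end{align*}
The last line requires that the Cholesky factorization complete. By
\cite[Theorem~10.7]{Hig02}, it completes with a nonsingular $D$ if
$\lambda_{\min}(A)>\nu\norm{A}/(1-\nu)$. Each matrix $F$ above has at most $n$
columns, so $\norm{\,|F|\,}\le\sqrt n\,\norm{F}$.

The bounds are homogeneous in $Y$, so let $\norm{Y}=1$, and let
$\loo(Q)\le1/2$. The first three bounds give in turn
\[
  \norm{E_1}\le2\nu,\qquad \norm{C}^2\le2,\qquad
  \norm{A-(Y^TY-C^TC)}\le5\nu,\qquad \norm{A}\le5/2 .
\]
If \eqref{eq:pd} holds with $\beta=8\nu$, then $\lambda_{\min}(A)>3\nu$, and the
factorization completes. In that case $\norm{D}^2\le\norm{A}/(1-\nu)\le3$, so
$\norm{E_2}\le5\nu+3\nu$. Finally, because $\norm{[Q,Z]}\ge1/\sqrt2$,
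\[
  \norm{E_3}\le\nu(1+\sqrt3)+\sqrt3\,\nu\norm{Z}\le6\nu\norm{[Q,Z]} .
\]
We can therefore take $(\alpha,\beta,\gamma)=(2\nu,8\nu,6\nu)$, and the error
level is $22\nu$. The same bound for matrix products gives \eqref{eq:E4} and
$\norm{\RR-\TT\cS}\le\delta\norm{\TT}\norm{\cS}$ for any $\delta\ge\nu$.

\section{Proof of Theorem~\ref{thm:pipp}}\label{app:pip}

We first bound one sweep. Controlling the Cholesky residual by induction is the
approach of \cite{GLRE05,SBL06,CLR21}.

\begin{lemma}\label{lem:sweep}
Suppose that every step with $\loo(Q)\le1/2$ has error level $\delta$, that
\IO{} satisfies \eqref{eq:weakIO} on $X_1$, and that
$12p^2\delta\kappa^2\le1$. Then \PIP{} does not break down, and for
$k=1,\dots,p$,
\begin{gather*}
  \norm{\QQ_k\RR_k-\XX_k}\le k\delta\norm{\QQ_k}\norm{\XX},\qquad
  \norm{\RR_k^T\RR_k-\XX_k^T\XX_k}\le k(k+1)\delta\norm{\XX}^2,\\
  \loo(\QQ_k)\le6p^2\delta\kappa^2\le1/2 .
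\end{gather*}
\end{lemma}

\begin{proof}
By homogeneity, let $\norm{\XX}=1$, and put $\sigma=1/\kappa$. The first two
bounds imply the third, by Lemma~\ref{lem:cholqr} with
$d=4p^2\delta\le\sigma^2/3$. They hold for $k=1$ by \eqref{eq:weakIO}. Assume
them for $k-1$, and write $Q=\QQ_{k-1}$, $R=\RR_{k-1}$, $Y=X_k$, and
$H=QR-\XX_{k-1}$. Then $\norm{Q},\norm{R}\le2$, and by \eqref{eq:E1},
\[
  \norm{R^TC-\XX_{k-1}^TY}=\norm{H^TY+R^TE_1}\le2(k-1)\delta+2\alpha .
\]
For any symmetric $K$ with $\norm{K-Y^TY}\le\beta$, it follows that
\[
  \left\lVert\bmat{R^TR&R^TC\\C^TR&K}-\XX_k^T\XX_k\right\rVert
  \le(k-1)k\delta+2(k-1)\delta+2\alpha+\beta\le k(k+1)\delta<\sigma^2 .
\]
The block matrix is thus positive definite, and so is its Schur complement
$K-C^TC$. The choice $K=Y^TY-\beta\norm{Y}^2I$ proves \eqref{eq:pd}, so the step
completes. The choice $K=C^TC+D^TD$ proves the second bound. The first holds
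because $\QQ_k\RR_k-\XX_k=[H,E_3]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pipp}]
We combine the two sweeps as in \cite[Theorem~1]{CLMO24}. By
Lemma~\ref{lem:sweep}, $\loo(\UU)\le1/2$, so $\kappa^2(\UU)\le3$. The lemma then
applies to $\UU$ and gives $\loo(\QQ)\le18p^2\delta$. It also gives
$\norm{\UU}^2,\norm{\QQ}^2\le3/2$, $\norm{\cS}^2\le\frac76\norm{\XX}^2$, and
$\norm{\TT}^2\le7/4$. Hence
\[
  \QQ\RR-\XX=(\UU\cS-\XX)+(\QQ\TT-\UU)\cS+\QQ(\RR-\TT\cS)
\]
has norm at most $(1.3p+1.7p+1.8)\delta\norm{\XX}\le5p\delta\norm{\XX}$. The
last bound follows from \eqref{eq:cholres}.
\end{proof}

In \cite{CLMO24} the residual of \IO{} is bounded by
$\delta_0(\norm{Y}+\norm{Q}\norm{R})$ and its Cholesky residual by
$\delta_0\norm{Y}^2$, with $\delta_0=\bigO{\eps}$. For $\delta_0\le1/10$ these
bounds give $\norm{Y}\le\frac{11}{9}\norm{Q}\norm{R}$ and
$\norm{R}^2\le1.1\norm{Y}^2$. They therefore imply \eqref{eq:weakIO} with
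$\delta=3\delta_0$.

\end{document}
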